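\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsthm,amssymb,amsfonts,mathtools}
\usepackage[linktocpage=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{informaltheorem}{Informal Theorem}
\newtheorem{metatheorem}{Meta Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Risk}{R}
\DeclareMathOperator{\SRisk}{S}
\DeclareMathOperator{\ProbRisk}{ProbR}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
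\newcommand{\one}{\mathbf{1}}
\newcommand{\distr}{\mathfrak{m}}
\newcommand{\wsto}{\overset{\ast}{\rightharpoonup}}
\newcommand{\st}{\,:\,}

\title{A boundary exists: Probabilistically robust classifiers without concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Probabilistically Robust Learning (PRL) asks a classifier to withstand all but a fraction $p$ of the random perturbations of a data point. For two classes, optimal hard classifiers are known to exist once the threshold penalty that defines the model is replaced by a concave function \cite{source}. We dispense with concavity for the two standard kinds of noise, and so prove existence for the threshold problem itself, with any number of classes. For radially non-increasing noise on a Euclidean ball and $p$ below an explicit constant $p_*$, the original and the modified PRL risks have a common minimizer of locally finite perimeter. This holds for every data distribution and every non-decreasing, lower semicontinuous penalty that equals one beyond $p$. For uniform noise in any dimension $d\geq2$, the constant $p_*$ in this statement is optimal up to a factor $4/3$. For real analytic noise and compactly supported data we reach every $p<1/2$: the original problem is solved by a kernel machine, and the modified threshold problem has a solution for generic data. For two classes and Gaussian noise, $p=1/2$ is the only level at which the original problem can lack a solution for such data.
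\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}\label{sec:intro}

Small changes to an input can alter the prediction of an accurate classifier \cite{goodfellow}. Adversarial training \cite{madry} guards against the worst such change and usually loses accuracy in doing so. Probabilistically Robust Learning (PRL), due to Robey, Chamon, Pappas and Hassani \cite{robey}, is a compromise: perturbations are drawn at random, and a fraction $p$ of them may succeed.

Bungert, Garc\'ia Trillos, Jacobs, McKenzie, Nikoli\'c and Wang \cite{source} developed a variational theory of this model and of a modification of it. They proved that optimal hard classifiers exist if the penalty on the fraction of successful perturbations is concave. The penalty which defines PRL is a step function, and they left this case open. The difficulty is that minimizing sequences can converge to a mixture of labels from which thresholding does not recover a minimizer \cite[Example~1]{source}.

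In this paper we replace thresholding by a rearrangement of the labels in space. Data points which already pay the maximal penalty can be ignored. The remaining points of different classes lie at a positive distance from one another, and this leaves room to separate mixed labels in a way that harms none of them.

\subsection{From concave penalties to the threshold problem}

We consider inputs in $\R^d$ and labels in $\{0,\dots,k-1\}$ with $k\geq2$. The data distribution is a Borel probability measure $\mu$ on the product, and we write $\rho_i:=\mu(\bullet\times\{i\})$ and $\rho:=\sum_i\rho_i$. Perturbations of $x$ are drawn from $\de\distr_x(y)=K(y-x)\de y$, where $K$ is a probability density. A \emph{hard classifier} is a Borel partition $A=(A_0,\dots,A_{k-1})$ of $\R^d$. For a penalty $\Psi:[0,1]\to[0,1]$, the original and the modified risks are
\begin{align}
\Risk_\Psi(A)&:=\sum_i\int\Psi\big(1-\distr_x(A_i)\big)\de\rho_i(x),\label{eq:R}\\
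\ProbRisk_\Psi(A)&:=\sum_i\int\max\Big\{\one_{x\notin A_i},\,\Psi\big(1-\distr_x(A_i)\big)\Big\}\de\rho_i(x).\label{eq:ProbR}
\end{align}
For $k=2$ these are the functionals of \cite{source}, see Proposition~2 there. By \cite[Theorems~1 and~2]{source} both attain their infimum if $k=2$ and $\Psi$ is concave and non-decreasing. The model of \cite{robey} is \eqref{eq:R} with $\Psi(t)=\one_{t>p}$. We work with the following class of penalties.

\begin{definition}
A function $\Psi:[0,1]\to[0,1]$ \emph{saturates at} $p\in[0,1)$ if it is non-decreasing, lower semicontinuous, and equal to one on $(p,1]$.
\end{definition}

Examples are the threshold $\one_{t>p}$, the conditional value at risk (CVaR) penalty $\min\{t/p,1\}$, and all continuous ramps and sigmoids which reach one by $t=p$.

\subsection{Informal statements of main results}

\subsubsection{Noise on a ball}
Our first result covers the uniform distribution on $B_\eps(x)$, which is the main example in \cite{source}. Let $p_*$ be the probability that the first coordinate of the noise exceeds $\eps/\sqrt2$.

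\begin{informaltheorem}[Existence and regularity]
Let the noise be radially non-increasing and supported in a Euclidean ball of radius $\eps$, and let $\Psi$ saturate at some $p<p_*$. For every data distribution, $\Risk_\Psi$ and $\ProbRisk_\Psi$ have a common minimizer whose decision boundary consists of Lipschitz pieces.
\end{informaltheorem}

The constant $p_*$ is small in high dimensions. This cannot be avoided.

\begin{informaltheorem}[Sharpness]
For uniform noise and every $d\geq2$, the previous statement is false for every $p>\frac43p_*$.
\end{informaltheorem}

\subsubsection{Gaussian and other analytic noise}
For analytic noise the admissible range of $p$ does not depend on the dimension.

\begin{informaltheorem}[Existence of kernel machines]
Let $K$ be real analytic, let the data have compact support, and let $\Psi$ saturate at some $p<1/2$. Then $\Risk_\Psi$ is minimized by a rule of the form $\operatorname{arg\,max}_iK*\lambda_i$. For $\Psi(t)=\one_{t>p}$, the risk $\ProbRisk_\Psi$ also has a minimizer, provided that the class densities avoid a meagre exceptional set.
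\end{informaltheorem}

\begin{informaltheorem}[The exceptional level]
For two classes and Gaussian noise, the original PRL problem has a solution for all compactly supported data if and only if $p\neq1/2$.
\end{informaltheorem}

The concave theory of \cite{source} is formulated for general noise on a measurable space, whereas our results use the structure of $K$. For the noise treated here they add to \cite{source} even for the CVaR penalty, since they allow any number of classes and give a regular decision boundary.

\subsection{Related work}

Existence of solutions to adversarial training was established in \cite{awasthi,geometry} for two classes and, for soft classifiers, in \cite{multiclass} for several. For PRL, \cite{source} proves existence of soft minimizers for lower semicontinuous $\Psi$ and of hard minimizers for concave $\Psi$. We use the same relaxation and then pass to hard classifiers in a different way. Morris and Murray \cite{morris} point out that existence for the threshold problem is unknown, and they show that minimizers of the modified risk, if there are any, converge to the Bayes classifier as $\eps\to0$. Zhang and Sun \cite{zhang} study the modified problem with several classes, also presupposing a minimizer. The estimate which separates robust points of different classes through the overlap of their noise distributions is not new. It appears in \cite{zhang}, and arguments of this Neyman--Pearson type underlie randomized smoothing \cite{cohen}.

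Removing randomization while preserving finitely many integrals is a classical use of Lyapunov's convexity theorem \cite{dww}. Amar and Cellina \cite{amar} obtained a version on an interval with a one-sided pointwise constraint. We need a one-sided statement in $\R^d$ with a continuum of convolution constraints. For analytic noise we combine the least favorable distributions of minimax testing \cite{lehmann} with the familiar derivation of bang-bang properties from unique continuation. The perturbation in the proof of Theorem~\ref{thm:modified} is modeled on Lindenstrauss's proof of Lyapunov's theorem \cite{lindenstrauss}.

\subsection{Outline}

Section~\ref{sec:existence} states the existence theorems and then proves them. Section~\ref{sec:sharp} shows that the restrictions on $p$ are needed. Section~\ref{sec:discussion} lists what remains open.

\section{Existence of hard classifiers without concavity}\label{sec:existence}

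\subsection{Preliminaries}

Balls are open, and ``a.e.'' and ``null'' refer to Lebesgue measure. For $w\in L^\infty(\R^d)$ we set
\[
Mw(x):=\int w(y)K(y-x)\de y .
\]
This is continuous in $x$ and weak-* continuous in $w$. For a finite signed measure $\lambda$, Fubini's theorem gives $\int Mw\de\lambda=\int w\,(K*\lambda)\de y$. The set of \emph{soft classifiers}
\[
\U:=\Big\{u\in L^\infty(\R^d;\R^k)\st u_i\geq0,\ \sum_iu_i=1\Big\}
\]
is convex, and it is compact and metrizable in the weak-* topology. A hard classifier $A$ defines the element $\one_A:=(\one_{A_i})_i$ of $\U$. The relaxed risk
\[
\SRisk_\Psi(u):=\sum_i\int\Psi(1-Mu_i)\de\rho_i
\]
satisfies
\begin{equation}\label{eq:order}
\SRisk_\Psi(\one_A)=\Risk_\Psi(A)\leq\ProbRisk_\Psi(A).
\end{equation}

\subsection{Models with noise on a ball}

\begin{assumption}\label{ass:radial}
The density $K(z)$ is a non-increasing function of the Euclidean norm $|z|$ and vanishes for $|z|\geq\eps$. We set
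\[
T(s):=\int_{\{z_1>s\}}K(z)\de z,\qquad p_*:=T\big(\eps/\sqrt2\big).
\]
\end{assumption}

\begin{theorem}\label{thm:radial}
Suppose that Assumption~\ref{ass:radial} holds and that $\Psi$ saturates at some $p<p_*$. Then for every $k$ and every $\mu$ there is a hard classifier $A$ with
\[
\Risk_\Psi(A)=\ProbRisk_\Psi(A)=\min_{u\in\U}\SRisk_\Psi(u).
\]
In particular, $A$ minimizes both $\Risk_\Psi$ and $\ProbRisk_\Psi$.

Moreover, in each cube of a regular grid, each $A_i$ is up to a null set either empty or the intersection of the cube with at most $k-1$ epigraphs of Lipschitz functions (in suitable directions). The classical perimeter satisfies
\[
\sum_i\Per\big(A_i;B_\eps(z)\big)\leq C\eps^{d-1}\qquad\text{for all }z\in\R^d,
\]
where $C$ depends only on $d$, $k$, $p$ and the rescaled density $\eps^dK(\eps\,\bullet)$.
\end{theorem}

\begin{example}[Uniform noise]
For $\distr_x=\operatorname{Unif}(B_\eps(x))$ one has $p_*=\frac14-\frac1{2\pi}\approx0.091$ if $d=2$ and $p_*\approx0.058$ if $d=3$. In general $p_*$ is of order $d^{-1/2}2^{-d/2}$. It does not depend on $\eps$, so for $p<p_*$ the minimizers considered in \cite{morris} exist for all $\eps>0$.
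\end{example}

With a non-explicit constant, the theorem extends to smooth norms such as $\ell^q$ for $1<q<\infty$.

\begin{proposition}\label{prop:norms}
Let $\|\bullet\|$ be a norm which is $C^1$ away from the origin. Let $K(z)$ be a non-increasing function of $\|z\|$ that is positive exactly for $\|z\|<\eps$. Then there is $p_K>0$ such that the conclusions of Theorem~\ref{thm:radial} hold whenever $\Psi$ saturates at some $p<p_K$.
\end{proposition}

\subsection{Models with analytic noise}

\begin{assumption}\label{ass:analytic}
The density $K$ is real analytic on $\R^d$, and $\rho$ has compact support.
\end{assumption}

This includes Gaussian and Student noise, as well as the convolution of any noise with an arbitrarily narrow Gaussian.

\begin{theorem}[Original PRL]\label{thm:analytic}
Suppose that Assumption~\ref{ass:analytic} holds and that $\Psi$ saturates at some $p<1/2$. Then $\Risk_\Psi$ has a minimizer $A$ which is given, up to null sets, by
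\begin{equation}\label{eq:machine}
A_i=\big\{K*\lambda_i>K*\lambda_j\text{ for all }j\neq i\big\}.
\end{equation}
Here the $\lambda_i$ are finite non-negative measures with pairwise disjoint supports, and $\supp\lambda_i\subset\supp\rho_i$.
\end{theorem}

\begin{remark}
For $\distr_x=N(x,\sigma^2I)$ and $\Psi(t)=\one_{t>p}$, the number $1-\Risk_\Psi(A)$ is the accuracy that randomized smoothing \cite{cohen} certifies from the top class probability at radius $\sigma\Phi^{-1}(1-p)$, where $\Phi$ is the standard normal distribution function. Hence an optimal deterministic base classifier exists for every positive radius.
\end{remark}

The modified risk also depends on the labels at the data points. We write $\de\rho_i=f_i\de x+\de\rho_i^s$ for the Lebesgue decomposition, and call $f_i$ \emph{resonant} if there is a compactly supported finite signed measure $\lambda$ such that $f_i=K*\lambda>0$ on a set of positive measure.

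\begin{theorem}[Modified PRL]\label{thm:modified}
Suppose that Assumption~\ref{ass:analytic} holds and that $\Psi$ saturates at some $p<1/2$. Then $\ProbRisk_\Psi$ has a minimizer in each of the following cases:
\begin{enumerate}
\item[(a)] $\rho$ is singular with respect to Lebesgue measure;
\item[(b)] $\Psi$ takes finitely many values, as $\one_{t>p}$ does, and no $f_i$ is resonant.
\end{enumerate}
\end{theorem}

Case (a) covers data on lower-dimensional sets. The condition in (b) is mild.

\begin{proposition}\label{prop:generic}
Let $K$ be real analytic. Piecewise polynomial densities are not resonant. For every compact set $\Omega$ of positive measure, the resonant functions are meagre in $\{f\in L^1(\Omega)\st f\geq0\}$.
\end{proposition}

\subsection{Existence proofs}\label{sec:proofs}

Throughout this subsection $\Psi$ saturates at $p$. The \emph{safe sets} of $u\in\U$ are the closed sets
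\[
C_i=C_i(u):=\{x\in\supp\rho_i\st Mu_i(x)\geq1-p\}.
\]
They are pairwise disjoint if $p<1/2$. We say that $v\in\U$ \emph{dominates} $u$ if $Mv_i\geq Mu_i$ on $C_i(u)$ for every $i$. In that case
\begin{equation}\label{eq:dominate}
\Psi(1-Mv_i)\leq\Psi(1-Mu_i)\qquad\text{on all of }\supp\rho_i,
\end{equation}
because $\Psi$ is non-decreasing and the right-hand side equals one on $\supp\rho_i\setminus C_i$.

\begin{metatheorem}\label{thm:meta}
The functional $\SRisk_\Psi$ has a minimizer $u\in\U$. If $\one_A$ dominates $u$, then $\Risk_\Psi(A)=\SRisk_\Psi(u)$ and $A$ minimizes $\Risk_\Psi$. If in addition $C_i(u)\subset A_i$ for all $i$, then $\ProbRisk_\Psi(A)=\SRisk_\Psi(u)$ and $A$ minimizes $\ProbRisk_\Psi$.
\end{metatheorem}

\begin{proof}
The first claim is proved as in \cite[Theorem~4]{source}. If $u^n\wsto u$, then $Mu_i^n\to Mu_i$ pointwise, so by Fatou's lemma $\SRisk_\Psi$ is lower semicontinuous on the compact set $\U$. By \eqref{eq:order}, its minimum is a lower bound for both risks. If $\one_A$ dominates $u$, then \eqref{eq:dominate} gives $\Risk_\Psi(A)\leq\SRisk_\Psi(u)$. If also $C_i\subset A_i$, then $\one_{x\notin A_i}\leq\Psi(1-Mu_i(x))$ on $\supp\rho_i$, and so $\ProbRisk_\Psi(A)\leq\SRisk_\Psi(u)$.
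\end{proof}

\subsubsection{Noise on a ball}

By scaling we may assume $\eps=1$. Given $u\in\U$ and an open cube $Q$, consider the compact sets
\[
D_i:=\{x\in C_i(u)\st\dist(x,Q)\leq1\}.
\]
Points $x\in C_i\setminus D_i$ satisfy $\distr_x(Q)=0$. The next lemma provides a cone of directions which lead towards every point of $D_i$ and away from every point of $D_j$.

\begin{lemma}\label{lem:cone}
Let Assumption~\ref{ass:radial} hold and let $p<p_*$. There is $\delta\in(0,1)$, depending only on $K$ and $p$, with the following property. Let $u\in\U$, let $Q$ have diameter $\delta$, and let $i\neq j$ be such that $D_i$ and $D_j$ are non-empty. Then $C_i\cap\overline Q=\emptyset$, and there is a unit vector $e$ such that, with $\Gamma_{ij}:=\{h\neq0\st|h/|h|-e|<\delta\}$,
\begin{equation}\label{eq:cone}
K(y+h-a)\geq K(y-a),\qquad K(y+h-b)\leq K(y-b),\qquad h\cdot(a-b)>0
\end{equation}
whenever $a\in D_i$, $b\in D_j$, $h\in\Gamma_{ij}$ and $y,y+h\in Q$.
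\end{lemma}

\begin{proof}
Since $T$ is continuous, there is $r\in(\sqrt2,2)$ with $T(r/2)>p$. Let $a\in C_i$ and $b\in C_j$. From $u_i+u_j\leq1$ we get
\[
2(1-p)\leq Mu_i(a)+Mu_j(b)\leq\int\max\{K(y-a),K(y-b)\}\de y,
\]
that is,
\begin{equation}\label{eq:overlap}
\int\min\{K(y-a),K(y-b)\}\de y\leq2p.
\end{equation}
Splitting the integral along the bisector of $a$ and $b$ shows that it equals $2T(|a-b|/2)$. Hence $|a-b|>r$.

Put $\gamma:=(r^2-2)/4\in(0,1/2)$ and $\delta:=\gamma/20$, and place the origin at the center of $Q$. For $a\in D_i$ and $b\in D_j$ we have $|a|,|b|\leq1+\delta$. Thus $|a|>r-1-\delta>\delta$, which gives $C_i\cap\overline Q=\emptyset$. Furthermore
\[
a\cdot b=\tfrac12\big(|a|^2+|b|^2-|a-b|^2\big)\leq(1+\delta)^2-\tfrac{r^2}2\leq-\gamma .
\]
By bilinearity, $a\cdot b\leq-\gamma$ for all $a\in\conv D_i$ and $b\in\conv D_j$. These vectors have length at most $2$, so they have length at least $\gamma/2$. Every point of the compact convex set $X:=\conv(D_i\cup-D_j)$ has the form $\xi=ta-(1-t)b$ with such $a,b$ and $t\in[0,1]$. Therefore
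\[
|\xi|^2\geq t^2|a|^2+(1-t)^2|b|^2\geq(\gamma/4)^2 .
\]
Let $e$ be the direction of the point of $X$ closest to the origin. Then $e\cdot\xi\geq\gamma/4=5\delta$ for all $\xi\in X$. For a unit vector $n\in\Gamma_{ij}$, $\xi\in X$ and $y\in Q$ it follows that $n\cdot(\xi\pm y)\geq5\delta-2\delta-\delta>0$. In particular
\[
n\cdot(a-y)>0>n\cdot(b-y)\qquad\text{for all }a\in D_i,\ b\in D_j,\ y\in Q.
\]
So along any segment in $Q$ with direction $n$, the distance to $a$ decreases and the distance to $b$ increases. Also $n\cdot(a-b)>0$. This proves \eqref{eq:cone}.
\end{proof}

We use the cones to sort the labels inside one cube.

\begin{lemma}\label{lem:sort}
Let $\delta$ be as in Lemma~\ref{lem:cone}, let $u\in\U$, and let $Q$ be an open cube of diameter $\delta$. There is a Borel partition $(A_i^Q)_i$ of $Q$ such that
\begin{equation}\label{eq:local}
\distr_x(A_i^Q)\geq\int_Qu_i\de\distr_x\qquad\text{for all $i$ and all }x\in C_i(u).
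\end{equation}
If $\overline Q$ meets $C_i(u)$, then $A_i^Q=Q$. Up to a null set, each $A_i^Q$ is empty or is the intersection of $Q$ with at most $k-1$ epigraphs whose Lipschitz constants depend only on $\delta$.
\end{lemma}

\begin{proof}
Let $I:=\{i\st D_i\neq\emptyset\}$. Both sides of \eqref{eq:local} vanish unless $i\in I$ and $x\in D_i$. If $|I|\leq1$, we give all of $Q$ one label, namely the one in $I$ if there is one. By Lemma~\ref{lem:cone}, $I=\{i\}$ whenever $\overline Q$ meets $C_i$. It remains to treat $|I|\geq2$.

Let $\F$ be the set of soft classifiers $v$ on $Q$ with $v_i=0$ for $i\notin I$ and
\[
\int_Qv_i\de\distr_x\geq\int_Qu_i\de\distr_x\qquad\text{for }i\in I,\ x\in D_i .
\]
It is weak-* compact. It is non-empty, since the components of $u$ with labels outside $I$ can be added to one component in $I$. Fix points $a_i\in D_i$, and let $v\in\F$ maximize
\[
L(v):=\sum_{i\in I}\int_Qv_i(y)\,a_i\cdot y\de y .
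\]

Take distinct $i,j\in I$ and $h\in\Gamma_{ij}$. Define $g(y):=\min\{v_i(y),v_j(y+h)\}$ if $y,y+h\in Q$, and $g(y):=0$ otherwise. Put $w:=g(\bullet-h)-g$. Then $v_i+w\geq v_i-g\geq0$ and $v_j-w\geq v_j-g(\bullet-h)\geq0$. For every $\varphi\in L^1(Q)$,
\[
\int_Qw\varphi\de y=\int_{Q\cap(Q-h)}g(y)\big(\varphi(y+h)-\varphi(y)\big)\de y .
\]
By \eqref{eq:cone}, $\int w\de\distr_x$ is therefore non-negative for $x\in D_i$ and non-positive for $x\in D_j$. Replacing $(v_i,v_j)$ by $(v_i+w,v_j-w)$ thus yields an element of $\F$, and it changes $L$ by $h\cdot(a_i-a_j)\int g\de y$. Maximality and the last inequality in \eqref{eq:cone} force $g=0$ a.e.

Let $P_i$ be the set of points at which $\{v_i>0\}$ has Lebesgue density one. If $y\in P_i$ and $y+h\in P_j$ for some $h\in\Gamma_{ij}$, then the corresponding set $\{g>0\}$ has density one at $y$, which is impossible. Hence
\[
U_{ij}:=P_i+\Gamma_{ij}\quad\text{does not meet }P_j .
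\]
Suppose $P_i\neq\emptyset$. Then $U_{ij}$ is a union of translates of an open circular cone with vertices in a bounded set. It is therefore the strict epigraph, in the direction of the axis, of a function whose Lipschitz constant depends only on $\delta$. Its boundary is null and its closure contains $P_i$. Since the sets $P_j$, $j\in I$, cover almost all of $Q$, we obtain up to null sets
\[
P_i\subset Q\cap\bigcap_{j\in I\setminus\{i\}}U_{ij}\subset Q\setminus\bigcup_{j\in I\setminus\{i\}}P_j\subset P_i .
\]
So the $P_i$ are essentially disjoint and have the asserted form, and $v_i=\one_{P_i}$ a.e. Any Borel partition which agrees with $(P_i)_i$ up to null sets satisfies \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radial}]
Let $u$ minimize $\SRisk_\Psi$. Tile $\R^d$ by a grid of cubes of diameter $\delta$, and define $A$ in each open cube by Lemma~\ref{lem:sort}. On the faces of the grid, which form a null set, give label $i$ to the points of $C_i$ and label $0$ to all other points. Then $C_i\subset A_i$. Summing \eqref{eq:local} over the cubes shows that $\one_A$ dominates $u$, so Meta Theorem~\ref{thm:meta} applies.

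In each closed cube, the essential boundaries of the $A_i$ lie in the faces and in at most $k^2$ Lipschitz graphs. Both the Lipschitz constants and the number of cubes meeting a unit ball are bounded in terms of $d$ and $\delta$. This gives the perimeter estimate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:norms}]
The last two proofs use the shape of $K$ only through Lemma~\ref{lem:cone}. We prove that lemma for small $p$, with $\eps=1$ and with the distance in the definition of $D_i$ measured by $\|\bullet\|$. The cube is again centered at the origin. Let $n(z)$ be the Euclidean unit vector in the direction of $\nabla\|z\|$. It is continuous for $z\neq0$ and satisfies $n(z)\cdot z\geq c|z|$ for some $c>0$.

Estimate \eqref{eq:overlap} holds for every $K$. Consider any sequence of configurations with $p,\delta\to0$, and a limit point $(a,b)$ of pairs in $D_i\times D_j$. The open unit balls around $a$ and $b$ are disjoint by \eqref{eq:overlap}, and their closures contain the origin. Hence $\|a\|=\|b\|=1$, and $n(a)=-n(b)$ by uniqueness of the supporting hyperplane. By compactness, for any $\theta>0$ and all sufficiently small $p$ and $\delta$,
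\[
\|a-y\|,\ \|b-y'\|\geq\tfrac12\qquad\text{and}\qquad|n(a-y)+n(b-y')|<\theta
\]
for all $a\in D_i$, $b\in D_j$ and $y,y'\in\overline Q$. In particular $C_i\cap\overline Q=\emptyset$.

Take $e:=n(a_0)$ for some $a_0\in D_i$. Every unit vector in $\Gamma_{ij}$ is then within $2\theta+\delta$ of both $n(a-y)$ and $-n(b-y)$. Choose $2\theta+\delta<\min\{c,1\}$. Then moving inside $Q$ along $h\in\Gamma_{ij}$ decreases $\|a-y\|$ and increases $\|b-y\|$, and $h\cdot a>0>h\cdot b$. This is \eqref{eq:cone}.
\end{proof}

\subsubsection{Analytic noise}

Here the cones are replaced by a unique continuation property.

\begin{lemma}\label{lem:unique}
Let $K$ be real analytic and let $\lambda\neq0$ be a compactly supported finite signed measure. Then $K*\lambda$ is real analytic, integrable, and non-zero a.e.
\end{lemma}

\begin{proof}
Integrability is clear. The density $K$ extends holomorphically to a complex neighborhood of $\R^d$, and $\supp\lambda$ is compact, so $K*\lambda$ is real analytic. If it vanished on a set of positive measure, it would vanish identically, and then $\hat K\hat\lambda=0$. As $\hat K$ is continuous with $\hat K(0)=1$, the entire function $\hat\lambda$ would vanish near the origin of $\R^d$. This forces $\lambda=0$.
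\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Let $u$ minimize $\SRisk_\Psi$. Its safe sets $C_i$ are compact and pairwise disjoint. If they are all empty, every classifier dominates $u$, and we take one $\lambda_i$ to be a Dirac mass in $\supp\rho_i$ and the others zero. Otherwise let $\mathcal P$ be the set of probability measures on $\bigcup_iC_i$, and put
\[
\mathcal L(v,\lambda):=\sum_i\int_{C_i}(Mv_i-Mu_i)\de\lambda,\qquad v\in\U,\ \lambda\in\mathcal P .
\]
Both $\U$ and $\mathcal P$ are convex and weak-* compact, and $\mathcal L$ is affine and continuous in each variable separately. By the minimax theorem \cite{sion}, such a function has a saddle point $(v,\lambda)$:
\[
\mathcal L(v',\lambda)\leq\mathcal L(v,\lambda)\leq\mathcal L(v,\lambda')\qquad\text{for all }v'\in\U,\ \lambda'\in\mathcal P .
\]
Taking $v'=u$ and Dirac masses for $\lambda'$ shows that $v$ dominates $u$.

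Let $\lambda_i$ be the restriction of $\lambda$ to $C_i$. The first inequality says that $v$ maximizes $\sum_i\int v_i\,(K*\lambda_i)\de y$ over $\U$. So for a.e.\ $y$ we have $v_i(y)>0$ only if $K*\lambda_i(y)=\max_jK*\lambda_j(y)$. By Lemma~\ref{lem:unique} this maximum is positive a.e., so only labels with $\lambda_i\neq0$ can attain it. For two such labels $\lambda_i-\lambda_j\neq0$, because the supports are disjoint, and the lemma gives $K*\lambda_i\neq K*\lambda_j$ a.e. Thus $v=\one_A$ with $A$ as in \eqref{eq:machine}, and Meta Theorem~\ref{thm:meta} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modified}]
The function $G(s):=1-\Psi(1-s)$ is non-decreasing, upper semicontinuous, and zero for $s<1-p$. For $u\in\U$ set
\[
W(u):=\sum_i\int u_i\,G(Mu_i)f_i\de x+\sum_i\int G(Mu_i)\de\rho_i^s .
\]
Every hard classifier satisfies
\[
1-\ProbRisk_\Psi(A)=\sum_i\int_{A_i}G(M\one_{A_i})\de\rho_i\leq W(\one_A).
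\]
Equality can be arranged by changing $A$ on a null set. Indeed, let $N$ be a Borel null set carrying all $\rho_i^s$, and give label $i$ to $N\cap\{M\one_{A_i}\geq1-p\}$. These sets are disjoint because $p<1/2$. It therefore suffices to find a hard classifier that maximizes $W$ over $\U$.

If $u^n\wsto u$, then $\big(G(Mu_i^n)-G(Mu_i)\big)_+\to0$ pointwise and boundedly, and
\[
u_i^nG(Mu_i^n)\leq u_i^nG(Mu_i)+\big(G(Mu_i^n)-G(Mu_i)\big)_+ .
\]
Hence $W$ is upper semicontinuous and has a maximizer $u$. Let $C_i$ be its safe sets and $g_i:=G(Mu_i)f_i$. Note that $g_i=0$ a.e.\ outside $C_i$. By \eqref{eq:dominate}, every $v\in\U$ such that
\begin{equation}\label{eq:feasible}
v\text{ dominates }u\qquad\text{and}\qquad\sum_i\int(v_i-u_i)g_i\de x\geq0
\end{equation}
also maximizes $W$. Let $I:=\{i\st C_i\neq\emptyset\}$. If $I$ is empty, every classifier satisfies \eqref{eq:feasible}. Otherwise, the set $\F$ of all $v$ which satisfy \eqref{eq:feasible} and have $v_i=0$ for $i\notin I$ is compact, and it is non-empty as in Lemma~\ref{lem:sort}. Fix $a_i\in C_i$ and let $v\in\F$ maximize $\sum_{i\in I}Mv_i(a_i)$.

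Suppose that $v$ is not hard. Then there are distinct $i,j\in I$, a number $\kappa>0$, and a bounded set $E$ of positive measure on which $v_i,v_j\geq\kappa$. Let $g:=g_i-g_j$. In case (a), $g=0$. In case (b), $G$ takes finitely many values and $g_ig_j=0$ a.e. After shrinking $E$, we may thus assume that on $E$ either $g=0$, or $g=cf_l$ with a constant $c\neq0$, a label $l\in\{i,j\}$, and $f_l>0$.

Let $V:=\{w\in L^\infty(E)\st\int_Ewg\de y=0\}$. We claim that the functions $Mw$ with $w\in V$ are dense in the continuous functions on $C_i\cup C_j$. If not, the Hahn--Banach theorem gives a signed measure $\lambda\neq0$ on $C_i\cup C_j$ with $\int_Ew\,(K*\lambda)\de y=0$ for all $w\in V$. Then $K*\lambda=tg$ a.e.\ on $E$ for some $t\in\R$. If $tg=0$ on $E$, this contradicts Lemma~\ref{lem:unique}. Otherwise $f_l$ is resonant, which is excluded.

So there is $w\in V$ with $Mw>0$ on $C_i$ and $Mw<0$ on $C_j$, and by scaling we may assume $|w|\leq\kappa$. Replacing $(v_i,v_j)$ by $(v_i+w,v_j-w)$ gives an element of $\F$ with a larger objective. This contradiction shows that $v$ is hard.
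\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
An integrable real analytic function on $\R^d$ cannot agree with a non-zero polynomial on a set of positive measure. This proves the first claim.

Let $\mathcal N_n$ consist of those $f\geq0$ in $L^1(\Omega)$ which agree, on a subset of $\Omega$ of measure at least $1/n$, with $K*\lambda$ for some $\lambda$ supported in $\overline{B_n(0)}$ with total variation at most $n$. Every resonant function lies in some $\mathcal N_n$. Let $f_m\in\mathcal N_n$ converge to $f$ in $L^1(\Omega)$. Along a subsequence, $f_m\to f$ a.e.\ and $\lambda_m\wsto\lambda$, so that $K*\lambda_m\to K*\lambda$ pointwise. Then $f=K*\lambda$ a.e.\ on the limit superior of the coincidence sets, which has measure at least $1/n$. Hence $\mathcal N_n$ is closed. By the first sentence of the proof it contains no strictly positive simple function. Such functions are dense, so $\mathcal N_n$ is nowhere dense.
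\end{proof}

\section{The admissible range of the tolerance}\label{sec:sharp}

We now show that the bounds on $p$ in Theorems~\ref{thm:radial} and~\ref{thm:analytic} cannot be improved by much, or at all. In this section $k=2$. We identify a hard classifier with the set $A=A_1$ and a soft one with the function $u=u_1$.

\begin{theorem}\label{thm:sharp}
Let $d\geq2$, $\distr_x=\operatorname{Unif}(B_\eps(x))$ and $\frac43p_*<p<1$. Let $\Psi(t):=t^2$ for $t\leq p$ and $\Psi(t):=1$ for $t>p$, so that $\Psi$ saturates at $p$. Then there is a compactly supported $\mu$ for which neither $\Risk_\Psi$ nor $\ProbRisk_\Psi$ has a minimizer.
\end{theorem}

\begin{theorem}\label{thm:gauss}
Let $K$ be a Gaussian density and $\Psi(t)=\one_{t>p}$ with $p\in[0,1)$. Then $\Risk_\Psi$ has a minimizer for every compactly supported $\mu$ if and only if $p\neq1/2$.
\end{theorem}

For Theorem~\ref{thm:sharp} we take $\eps=1$ and write $B(y):=B_1(y)$ and $\omega:=|B(0)|$. We shall place class $0$ near $0$ and $2e_1$, and class $1$ near $e_1+e_2$. Seen from $e_1$, the two clusters of class $0$ lie in opposite directions, so no cone as in Lemma~\ref{lem:cone} exists there. The next lemma balances the two clusters exactly. Its proof is the classical reduction of an Abel equation to a Volterra equation, see \cite{abel}.

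For $\eta\in(0,1/10)$ put $q:=1-\eta$, and define
\[
\phi(t):=|B_\eta(0)\setminus B(y)|\qquad\text{for }|y|=q+t,\ t\geq0.
\]
The function $\phi$ is non-decreasing, and it is positive for $t>0$.

\begin{lemma}\label{lem:abel}
There are $\delta_0\in(0,\eta)$ and a continuous function $H:[0,\delta_0]\to(0,\infty)$ such that
\[
\int_{B(y)\cap\{|x|\geq q+1\}}H(|x|-q-1)\de x=\phi(t)\qquad\text{whenever }|y|=q+t,\ 0\leq t\leq\delta_0 .
\]
\end{lemma}

\begin{proof}
Let $\alpha:=(d-1)/2$. On the unit sphere, the cap $\{1-\cos\vartheta<\ell\}$ around a pole has area
\[
c_d\,\ell^\alpha\int_0^1\big(\zeta(2-\ell\zeta)\big)^{(d-3)/2}\de\zeta,
\]
and the integral is smooth and positive for $\ell$ near zero. Let $0\leq\tau\leq t$ be small. The part of the sphere $\{|x|=q+1+\tau\}$ inside $B(y)$, and the part of the sphere $\{|x|=\eta-\tau\}$ outside $B(y)$, are such caps with
\[
\ell=\frac{(t-\tau)(2-t+\tau)}{2(q+t)(q+1+\tau)}\qquad\text{and}\qquad\ell=\frac{(t-\tau)(2+t-\tau)}{2(q+t)(\eta-\tau)},
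\]
respectively. Both parts are empty for $\tau>t$. So the equation for $H$ reads
\begin{equation}\label{eq:abel}
\int_0^t(t-\tau)^\alpha F(t,\tau)H(\tau)\de\tau=\int_0^t(t-\tau)^\alpha\tilde F(t,\tau)\de\tau,
\end{equation}
with $F$ and $\tilde F$ smooth and positive near $(0,0)$.

If $\alpha$ is not an integer, we apply the operator $\varphi\mapsto\int_0^t(t-s)^{-1/2}\varphi(s)\de s$, which is injective because its square is $\pi$ times integration. It replaces $\alpha$ by $\alpha+\frac12$ and $F$ by the smooth positive function
\[
\int_0^1(1-\sigma)^{-1/2}\sigma^\alpha F(\tau+\sigma(t-\tau),\tau)\de\sigma,
\]
and likewise for $\tilde F$. Hence we may assume that $\alpha$ is an integer. For continuous $H$, both sides of \eqref{eq:abel} and their first $\alpha$ derivatives vanish at $t=0$. So \eqref{eq:abel} is equivalent to its derivative of order $\alpha+1$,
\[
\alpha!\,F(t,t)H(t)+\int_0^t\partial_t^{\alpha+1}\big[(t-\tau)^\alpha F\big]H(\tau)\de\tau=\alpha!\,\tilde F(t,t)+\int_0^t\partial_t^{\alpha+1}\big[(t-\tau)^\alpha\tilde F\big]\de\tau .
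\]
This is a linear Volterra equation of the second kind with continuous coefficients, and it has a continuous solution. Since $H(0)=\tilde F(0,0)/F(0,0)>0$, the solution is positive near zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textbf{Step 1, a balanced measure.}
Let $b:=q(e_1+e_2)$. For $\delta\in(0,\delta_0)$ define
\begin{gather*}
\Sigma:=\{q+1\leq|x|\leq q+1+\delta\},\qquad D:=\big\{x\in\Sigma\st|x/|x|-e_1|\leq\eta\big\},\\
E:=\{|y|<q+\delta,\ y_1>q\},\qquad\de\beta:=H(|x|-q-1)\one_D\de x .
\end{gather*}
As $\delta\to0$, the set $E$ shrinks to the point $qe_1\in B(b)$, and the sets $\Sigma\cap(E+B(0))$ and $\Sigma\cap\{x_1\geq q+1\}$ shrink to $(q+1)e_1$. Fix $\delta=\delta(\eta)$ so small that these last two sets lie in $D$, that $E\subset B(b)$, and that the total mass $|\beta|$ is less than $\phi(\delta_0)$. With $c:=|B_\eta(0)|>|\beta|$ and $x_*:=(2+2\eta)e_1$, let
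\[
\lambda:=\one_{B_\eta(0)}\de x+\beta+(c-|\beta|)\,\delta_{x_*},\qquad\Lambda(y):=\lambda(B(y)),
\]
where $\delta_{x_*}$ is the Dirac mass. We check that $\Lambda\leq c$ and locate the points of equality.
\begin{itemize}
\item If $|y|\leq q$, then $\Lambda(y)=c$.
\item If $q<|y|=q+t\leq1+\eta$, then $\Lambda(y)=c-\phi(t)+\beta(B(y))$. For $t\leq\delta$, Lemma~\ref{lem:abel} gives $\Lambda(y)\leq c$, with equality on $E$. For $\delta<t\leq\delta_0$ it gives $\Lambda(y)<c$, because $H>0$ and $B(y)$ reaches beyond $\Sigma$. For $t>\delta_0$ we have $\Lambda(y)<c$ because $|\beta|<\phi(\delta_0)$.
\item If $|y|>1+\eta$, then $B(y)$ misses $B_\eta(0)$. So $\Lambda(y)\leq c$, and equality requires $D\subset\overline{B(y)}$.
\end{itemize}
Hence $Z:=B(b)\cap\{\Lambda=c\}$ is a disjoint union $Z_1\cup Z_2$ with
\begin{equation}\label{eq:Z}
E\subset Z_1\subset\overline{B_{q+\delta}(0)},\qquad Z_2\subset\overline{B(x)}\quad\text{for every }x\in D .
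\end{equation}

\textbf{Step 2, the data.}
Let $u:=\one_{B(b)}-\frac13\one_Z$. As $\eta\to0$, the support of $\lambda$ collapses to the points $0$ and $2e_1$, with mass $c$ near each of them. A fixed $y\in B(0)\cup B(2e_1)$ therefore satisfies $\Lambda(y)=c$ for small $\eta$, and a fixed $y$ outside the closure of this union satisfies $\Lambda(y)=0$. So $\one_Z$ converges in $L^1$ to the indicator of the union of the two disjoint lenses
\[
B(e_1+e_2)\cap B(0)\qquad\text{and}\qquad B(e_1+e_2)\cap B(2e_1).
\]
In each lens the centers are at distance $\sqrt2$, so its volume is $2p_*\omega$. It follows that
\[
Mu\to\tfrac23\cdot2p_*=\tfrac43p_*\ \text{ uniformly on }\supp\lambda,\qquad1-Mu(b)\to\tfrac13\cdot4p_*=\tfrac43p_* .
\]
Fix $\eta$ so small that all these values lie in $(p_*,p)$ and that $B(b)$ misses $\supp\lambda$. Then $\Lambda(b)=0$ and $b\notin Z$. With a constant $N$ that makes the total mass one, we define
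\[
\de\rho_0:=\frac{\de\lambda}{N\,Mu},\qquad\rho_1:=\frac{c\,\delta_b}{N\,(1-Mu(b))}.
\]

\textbf{Step 3, a convex lower bound.}
For measurable $v:\R^d\to[0,1]$ let
\[
J(v):=\int(Mv)^2\de\rho_0+\int(1-Mv)^2\de\rho_1 .
\]
Since $\Psi(t)\geq t^2$, we have $\ProbRisk_\Psi(A)\geq\Risk_\Psi(A)\geq J(\one_A)$. With $w:=v-u$, expanding the squares gives
\[
J(v)-J(u)=\frac2{N\omega}\int w\,\big(\Lambda-c\one_{B(b)}\big)\de y+\int(Mw)^2\de\rho .
\]
The first integrand is non-negative. Indeed, outside $B(b)$ both factors are non-negative, on $B(b)\setminus Z$ we have $w\leq0$ and $\Lambda<c$, and on $Z$ the second factor vanishes. Thus $J(v)\geq J(u)$.

Suppose that $J(v)=J(u)$. Then $w=0$ a.e.\ on $\{\Lambda>0\}\setminus Z$, and by continuity $Mw=0$ on $D$. For $x\in D\subset\supp\lambda$ we have $\Lambda>0$ on $B(x)$. Therefore
\[
M(w\one_{Z_1})+M(w\one_{Z_2})=0\qquad\text{on }D.
\]
By \eqref{eq:Z}, the second term is constant on $D$, and the first vanishes for $|x|\geq q+1+\delta$. As $D$ contains such points, the first term vanishes on all of $D$. By the choice of $\delta$, it then vanishes on the half-space $\{x_1\geq q+1\}$.

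The Titchmarsh--Lions theorem \cite[Theorem~4.3.3]{hormander} states that
\[
\conv\supp(\varphi_1*\varphi_2)=\conv\supp\varphi_1+\conv\supp\varphi_2
\]
for compactly supported distributions. Applied to $M(w\one_{Z_1})=K*(w\one_{Z_1})$, it shows that $w\one_{Z_1}$ is supported in $\{y_1\leq q\}$. So $v=u=\frac23$ a.e.\ on the non-empty open set $E$, and $v$ is not an indicator function. We conclude that
\[
\ProbRisk_\Psi(A)\geq\Risk_\Psi(A)>J(u)\qquad\text{for every Borel set }A.
\]

\textbf{Step 4, the infimum.}
Intersecting $Z$ with fine stripes gives sets $Z^n\subset Z$ with $\one_{Z^n}\wsto\frac13\one_Z$. Put $A^n:=B(b)\setminus Z^n$. Then $b\in A^n$ and $A^n$ misses $\supp\rho_0$, so the two risks agree at $A^n$. We have $M\one_{A^n}\to Mu$ pointwise, and $\Psi(t)=t^2$ near all the limit values from Step~2. By dominated convergence, both risks of $A^n$ tend to $J(u)$. Hence both infima equal $J(u)$, and neither is attained.
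\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The case $p<1/2$ is Theorem~\ref{thm:analytic}. For $p>1/2$, the stripes $A^n:=\{\sin(ny_1)>0\}$ satisfy
\[
\sup_x|2\distr_x(A^n)-1|\leq\big\|K-K(\bullet-\tfrac\pi ne_1)\big\|_{L^1}\to0,
\]
so $\Risk_\Psi(A^n)=0$ for large $n$.

Let $p=1/2$. Choose disjoint countable dense subsets $X_0,X_1$ of the unit ball, and let $\rho_i$ be concentrated on $X_i$ and charge each of its points. Let $X_i'\subset X_i$ be finite. Distinct translates of $K$ are linearly independent by Lemma~\ref{lem:unique}. So there is $w$ with $|w|\leq1/2$ such that $Mw<0$ on $X_0'$ and $Mw>0$ on $X_1'$. The function $\frac12+w$ is a weak-* limit of indicator functions, so some set has zero loss on $X_0'\cup X_1'$. Hence $\inf\Risk_\Psi=0$.

If $\Risk_\Psi(A)=0$, then $M\one_A\leq1/2$ on $X_0$ and $M\one_A\geq1/2$ on $X_1$. The Gaussian average $M\one_A$ is real analytic, so it equals $1/2$ on the unit ball and then everywhere. By Wiener's Tauberian theorem, the translates of $K$ span a dense subspace of $L^1(\R^d)$, because $\hat K$ has no zeros. This gives $\one_A=1/2$ a.e., which is absurd.
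\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

We have shown that PRL with its original threshold penalty has optimal hard classifiers under radial and under analytic noise, in explicit ranges of $p$ and for any number of classes. For noise on a ball and $p<p_*$, the original and modified models also have the same optimal value, a fact which \cite[Theorem~6]{source} gives in the limit $p\to0$.

Several questions are not settled here. For uniform noise, we locate the critical level for the class of saturating penalties only within $[p_*,\frac43p_*]$. Theorem~\ref{thm:sharp} uses a truncated quadratic penalty, so the range of existence for $\one_{t>p}$ alone could be larger. Uniform noise on a cube is not covered, since Proposition~\ref{prop:norms} needs a unique normal direction. For analytic noise, we do not know whether compact support of the data, or non-resonance in Theorem~\ref{thm:modified}(b), can be dropped.

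\begin{thebibliography}{99}

\bibitem{amar}
M.~Amar and A.~Cellina, \emph{On passing to the limit for non-convex variational problems}, Asymptotic Anal. \textbf{9} (1994), 135--148.

\bibitem{awasthi}
P.~Awasthi, N.~S. Frank and M.~Mohri, \emph{On the existence of the adversarial Bayes classifier}, NeurIPS 2021; extended version arXiv:2112.01694.

\bibitem{source}
L.~Bungert, N.~Garc\'ia Trillos, M.~Jacobs, D.~McKenzie, \DJ.~Nikoli\'c and Q.~Wang, \emph{It begins with a boundary: A geometric view on probabilistically robust learning}, ESAIM Control Optim. Calc. Var. \textbf{32} (2026), article 56. Statement numbers refer to arXiv:2305.18779.

\bibitem{geometry}
L.~Bungert, N.~Garc\'ia Trillos and R.~Murray, \emph{The geometry of adversarial training in binary classification}, Inf. Inference \textbf{12} (2023), 921--968.

\bibitem{cohen}
J.~M. Cohen, E.~Rosenfeld and J.~Z. Kolter, \emph{Certified adversarial robustness via randomized smoothing}, ICML 2019; arXiv:1902.02918.

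\bibitem{dww}
A.~Dvoretzky, A.~Wald and J.~Wolfowitz, \emph{Elimination of randomization in certain statistical decision procedures and zero-sum two-person games}, Ann. Math. Statist. \textbf{22} (1951), 1--21.

\bibitem{multiclass}
N.~Garc\'ia Trillos, M.~Jacobs and J.~Kim, \emph{On the existence of solutions to adversarial training in multiclass classification}, arXiv:2305.00075.

\bibitem{goodfellow}
I.~J. Goodfellow, J.~Shlens and C.~Szegedy, \emph{Explaining and harnessing adversarial examples}, arXiv:1412.6572.

\bibitem{abel}
R.~Gorenflo and S.~Vessella, \emph{Abel Integral Equations}, Lecture Notes in Math. 1461, Springer, 1991.

\bibitem{hormander}
L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.

\bibitem{lehmann}
E.~L. Lehmann and J.~P. Romano, \emph{Testing Statistical Hypotheses}, 3rd ed., Springer, 2005.

\bibitem{lindenstrauss}
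J.~Lindenstrauss, \emph{A short proof of Liapounoff's convexity theorem}, J. Math. Mech. \textbf{15} (1966), 971--972.

\bibitem{madry}
A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras and A.~Vladu, \emph{Towards deep learning models resistant to adversarial attacks}, ICLR 2018.

\bibitem{morris}
R.~Morris and R.~Murray, \emph{Uniform convergence of adversarially robust classifiers}, European J. Appl. Math. \textbf{37} (2026); arXiv:2406.14682.

\bibitem{robey}
A.~Robey, L.~F.~O. Chamon, G.~J. Pappas and H.~Hassani, \emph{Probabilistically robust learning: Balancing average- and worst-case performance}, ICML 2022, 18667--18686.

\bibitem{sion}
M.~Sion, \emph{On general minimax theorems}, Pacific J. Math. \textbf{8} (1958), 171--176.

\bibitem{zhang}
R.~Zhang and J.~Sun, \emph{How does Bayes error limit probabilistic robust accuracy}, arXiv:2405.14923.

\end{thebibliography}

\end{document}
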